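# Exact Cheeger Cuts from a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-relaxation of the Cheeger cut problem is exact but non-convex, and descent algorithms can miss its global minimum. We show that a gap in the Laplacian spectrum makes the global minimum computable. Let $h$ be the Cheeger constant, and suppose that the smaller side of some optimal cut holds at most a fraction $(1-\delta)/2$ of the data. If the third eigenvalue exceeds a constant times $h/\delta$, then an exactly optimal cut can be found in polynomial time. More generally, if $\lambda_{r+1}\ge C_0rh/\delta$, then time $(2r/\delta)^{O(r)}$ times a polynomial suffices. Earlier results under such a gap give only approximate optima. Without imbalance the problem remains NP-hard for any fixed gap. For the size-constrained form of our theorem, the threshold $rh/\delta$ is optimal up to an absolute constant, in both $r$ and $\delta$, under the Small-Set Expansion Hypothesis.

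## 1 Introduction

Let $V$ be a finite set of data points with symmetric weights $w_{ij}\ge0$ that define a connected graph without loops. Each point has a mass $\mu_i>0$. We write $|S|=\sum_{i\in S}\mu_i$, $n=|V|$, $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$ and $\mathrm{Cut}(S)=w(S,S^c)$. The Cheeger cut problem is

$$\text{Minimize}\quad \mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)}\qquad\text{over }\emptyset\ne S\subsetneq V,\tag{1}$$

and $h$ denotes its optimal value. Unit masses give the problem studied in [5], and degree masses give conductance. The value $h$ is also the minimum of the ℓ₁-energy

$$E(f)=\frac{\frac12\sum_{i,j}w_{ij}|f_i-f_j|}{\sum_i\mu_i|f_i-\mathrm{med}(f)|}\tag{2}$$

over non-constant functions [8, 21]. Bresson, Laurent, Uminsky and von Brecht [5] analyzed descent algorithms for (2) and classified its local minima, with the aim of understanding on which graphs the relaxation delivers a solution of (1). We answer this question in terms of the spectrum.

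Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the form $\frac12\sum_{i,j} w_{ij}(u_i-u_j)^2$ relative to $\|u\|^2=\sum_i\mu_iu_i^2$. Put

$$\phi(S)=\frac{\mathrm{Cut}(S)}{|S|},\qquad h_k=\min_{0<|S|\le k}\phi(S)\qquad(\min_i\mu_i\le k<n).$$

All data are rational, and "poly" refers to their bit length. The integer $r\geq1$ is smaller than the number of points, $0<\delta<1$, and $C_0$ is an absolute constant.

**Theorem 1** (Exactness with Size Slack)**.** *There is a deterministic algorithm that, given the graph and $k,r,\delta$, runs in time $(2r/\delta)^{O(r)}\,\mathrm{poly}$ and has the following property. If*

$$\lambda_{r+1}\ge C_0\,r\,h_k/\delta,\tag{3}$$

*then it returns a nonempty set $R$ with $|R|\le(1+\delta)k$ and $\phi(R)\le h_k$.*

Call $S$ *$\delta$-unbalanced* if $|S|\le(1-\delta)n/2$. With $k=(1-\delta)n/2$ the output has mass below $n/2$, so the slack costs nothing.

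**Corollary 1** (Exact Cheeger Cuts)**.** *If (1) has a $\delta$-unbalanced minimizer and $\lambda_{r+1}\ge C_0rh/\delta$, then a global minimizer of (1) and (2) can be computed in time $(2r/\delta)^{O(r)}\,\mathrm{poly}$.*

The method also applies to other cut objectives.

**Theorem 2** (Enumeration without Loss)**.** *In time $(2r/\delta)^{O(r)}\,\mathrm{poly}$ one can compute a list of sets with the following property. For every $\emptyset\neq S\subsetneq V$ with $\lambda_{r+1}\ge C_0r\phi(S)/\delta$, some listed set $R$ satisfies*

$$\mathrm{Cut}(R)\le\mathrm{Cut}(S),\qquad |R\triangle S|\le3\delta|S|.$$

For example, taking $S$ to be a minimum bisection gives a nearly even cut that is no heavier than $S$. The next theorem addresses the necessity of our hypotheses.

**Theorem 3** (Sharpness)**.**

1. *For every fixed $\Gamma$, computing $h$ is NP-hard on graphs with $\lambda_3\ge\Gamma h$.*
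2. *Assume the Small-Set Expansion Hypothesis [16]. For every fixed $r\ge2$ and rational $\delta\le1/20$, the task in Theorem 1 becomes NP-hard when $C_0$ is replaced by $1/40$.*

Part 2 concerns Theorem 1 and uses non-uniform masses. We do not claim the same threshold for the narrower promise of Corollary 1.

Earlier work obtains approximations from a gap. Spectral clustering recovers well-separated clusters up to a small misclassified set [15]. Guruswami and Sinop obtain the factor $(1+\varepsilon)/(1-\Phi/\lambda_r)$ for a sparsest cut of normalized value $\Phi$ [7], and the factor $(1+\varepsilon)/\min(1,\lambda_r)$ for bisection and small-set expansion [6], in time exponential in $r$. Sun, Zhang and Zhou [20] improve an $\alpha$-approximation to a $(1+\varepsilon)$-approximation under a combinatorial gap of order $\alpha/\varepsilon$. These results need no imbalance and no factor $r$ in the gap, but they do not reach the optimum.

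Exact results are known for the ratio cut when *every* point sends little weight to the other clusters, compared with the spectral gaps of the clusters [4, 13]. Condition (3) bounds only the average of this weight. It allows a constant fraction of the points to be tied equally to both sides.

Our approach is to find a set $A$ that contains an optimal set and is only slightly larger. If $|A|<n/2$, then nonnegative functions supported in $A$ have median zero. Minimizing (2) over them is therefore a linear program, and a level set of its solution minimizes $\phi$ over the subsets of $A$, as in Lang and Rao [11]. The difficulty is that $A$ must not miss a single point of the optimal set.

We construct $A$ by peeling pieces off a set $W$ that approximates the complement of the optimal set. For $i\in W$ and $Y\subseteq W$ put $a_i=w(\{i\},W^c)$, $a(Y)=\sum_{i\in Y}a_i$, and

$$\Delta(Y)=\mathrm{Cut}(W\setminus Y)-\mathrm{Cut}(W)=w(Y,W\setminus Y)-a(Y)=\mathrm{Cut}(Y)-2a(Y).\tag{4}$$

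Trimming a cluster to a core is a known idea [9, 18, 20]. Trimming by a minimum cut gives $\Delta(Y)\ge-\theta|Y|$ for all $Y$, where $\theta>0$ is a penalty parameter. We need a *positive* lower bound on $\Delta(Y)$. Such a bound fails for $Y=W$, so we must restrict attention to the sets that could be the missing part of the optimum.

We recognize these sets by the fact that all of their subsets expand, and we express this property by a linear program. Fix weights $\nu_i>0$, an exceptional set $B\subseteq V$ and a number $b>0$. The variables are $f_i\ge0$ for $i\in W$, and $y_{ij}$ with $0\le y_{ij}\le\min(f_i,f_j)$ for pairs $\{i,j\}\subseteq W$. As in [19], $y_{ij}$ stands for a product of indicators. With $d_i=\sum_{j\in V}w_{ij}$, define

$$Q(K)=\sum_{i\in K}d_if_i-2\sum_{\{i,j\}\subseteq K}w_{ij}y_{ij}\qquad(K\subseteq W).$$

The program $\mathrm{LP}(W,B)$ has the constraints

$$\sum_{i\in W}\nu_if_i=b,\qquad Q(W)-2\sum_{i\in W}a_if_i\le b,\tag{5}$$

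$$Q(K)\ge40\sum_{i\in K\setminus B}\nu_if_i\quad\text{for all }K\subseteq W.\tag{6}$$

Appendix A shows that it can be solved in polynomial time. Table 1 gives the resulting algorithm.

**Table 1:** $\mathcal A_{\rm P}$, the peeling algorithm.

> **Input:** sets $A_0,B_0$, numbers $c,\psi>0$, an integer $r\ge1$.
>
> Set $b=33c$, $\theta=\psi/136$, $\gamma=\psi/(10^4r)$, $B=B_0$ and $P=\emptyset$.
>
> At all times $W=V\setminus(A_0\cup P)$, $\nu_i=\gamma\mu_i$ on $B$, and $\nu_i=\theta\mu_i$ off $B$.
>
> **while** $\mathrm{LP}(W,B)$ has a solution $(f,y)$ **do**
> 1. Choose a level set $Y=\{i\in W:f_i>t\}$ with $\nu(Y)\le b$ and $\Delta(Y)<16\nu(Y)$. Abort if there is none.
> 2. Replace $P$ by $P\cup Y$.
> 3. If $\nu(P\setminus B)>c$, *restart*: replace $B$ by $B\cup P$, and then set $P=\emptyset$.
>
> **end while**
>
> **Return** $A=A_0\cup P$.

Section 2 establishes the basic properties of $\mathcal A_{\rm P}$. Section 3 shows that it turns a good cut into an optimal one. Section 4 supplies spectral initializations and proves Theorems 1 and 2. Section 5 draws consequences for the local minima of (2), and Section 6 proves Theorem 3. We have not tried to optimize constants.

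## 2 Properties of $\mathcal A_{\rm P}$

We use the standard inequalities

$$\begin{aligned}\mathrm{Cut}(S\cap T)+\mathrm{Cut}(S\cup T)&\le\mathrm{Cut}(S)+\mathrm{Cut}(T),\\ \mathrm{Cut}(S\setminus T)+\mathrm{Cut}(T\setminus S)&\le\mathrm{Cut}(S)+\mathrm{Cut}(T).\end{aligned}\tag{7}$$

Let $\rho_m$ be the minimum of $\max_j\phi(S_j)$ over $m$ disjoint nonempty sets $S_1,\dots,S_m$. Testing the Rayleigh quotient on the span of their indicators gives $\lambda_m\le2\rho_m$ (see [12]).

### 2.1 Feasibility and Rounding

The sets that the algorithm encloses are those whose cut cannot be reduced quickly by deleting points.

**Definition 1** (Solid Sets)**.** *A set $S$ is **$\gamma$-solid** if $\mathrm{Cut}(S)\le\mathrm{Cut}(S')+\gamma|S\setminus S'|$ for all $S'\subseteq S$.*

A set that minimizes $\phi$ among its nonempty subsets is $\gamma$-solid for every $\gamma\ge\phi(S)$.

**Lemma 1** (Feasibility)**.** *Let $S$ be $\gamma$-solid, and suppose $\nu_i\ge\gamma\mu_i$ for all $i$. Suppose that $Z=S\cap W$ is nonempty and that $\mathrm{Cut}(Y)\ge40\nu(Y\setminus B)$ for all $Y\subseteq Z$. Then $\mathrm{LP}(W,B)$ is feasible.*

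*Proof.* The second inequality in (7) gives

$$\Delta(Z)=\mathrm{Cut}(W\setminus S)-\mathrm{Cut}(W)\le\mathrm{Cut}(S)-\mathrm{Cut}(S\setminus W)\le\gamma|Z|\le\nu(Z).$$

Set $\tau=b/\nu(Z)$, $f=\tau\mathbf 1_Z$ and $y_{ij}=\min(f_i,f_j)$. Then $Q(K)=\tau\,\mathrm{Cut}(K\cap Z)$. Hence (5) follows from (4), and (6) follows from the hypothesis on subsets of $Z$. □

The next lemma is the main step. A solution of the program might be spread thinly over $W$, with no useful level set. Constraint (6) rules this out.

**Lemma 2** (Rounding)**.** *Suppose $\mathrm{Cut}(W)\le b$ and $\nu(B)\le b/16$. Then every solution of $\mathrm{LP}(W,B)$ has a level set $Y$ with $\nu(Y)\le b$ and $\Delta(Y)<16\nu(Y)$. Such a set is necessarily nonempty.*

*Proof.* Put $U_t=\{i\in W:f_i>t\}$, $I(t)=w(U_t,W\setminus U_t)$, and

$$X=2\sum_{\{i,j\}\subseteq W}w_{ij}\big(\min(f_i,f_j)-y_{ij}\big)\ge0.$$

For $K\subseteq W$ we have

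$$Q(K)=\sum_{i\in K}a_if_i+\sum_{i\in K,\,j\in W\setminus K}w_{ij}f_i+\sum_{\{i,j\}\subseteq K}w_{ij}(f_i+f_j-2y_{ij}).\tag{8}$$

Also $f_i+f_j-2y_{ij}=|f_i-f_j|+2(\min(f_i,f_j)-y_{ij})$. Taking $K=W$ and using the coarea formula, the inequality in (5) becomes

$$X+\int_0^\infty\Delta(U_t)\,dt\le b.$$

For $t\ge1$ the normalization in (5) gives $\nu(U_t)\le b$. Suppose, for a contradiction, that $\Delta(U_t)\ge16\nu(U_t)$ for all $t\ge1$. Since $a(W)=\mathrm{Cut}(W)\le b$, we also have $\Delta(U_t)\ge I(t)-b$ for every $t$. Splitting the integral at any $M\ge1$ yields

$$X+\int_0^MI(t)\,dt+16\sum_{i\in W}\nu_i(f_i-M)_+\le(M+1)b.\tag{9}$$

With $M=1$ we get $\sum\nu_i(f_i-1)_+\le b/8$. As $f_i\le2(f_i-1)$ when $f_i>2$, it follows that $\sum_{f_i>2}\nu_if_i\le b/4$.

With $M=4$ we get $X+\int_0^4I(t)\,dt\le5b$. So there is $s\in[2,4]$ with $I(s)\le5b/2$. Let $K=W\setminus U_s$. Then

$$\sum_{i\in K\setminus B}\nu_if_i\ge b-\frac b4-4\nu(B)\ge\frac b2,$$

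and (6) gives $Q(K)\ge20b$. But $f\le s$ on $K$, so (8) gives

$$Q(K)\le sb+sI(s)+X+\int_0^sI(t)\,dt\le4b+10b+5b=19b.$$

This is a contradiction. Finally, $Y\neq\emptyset$ because $\Delta(\emptyset)=0$. □

### 2.2 Termination and Size

Every iteration adds a point to $P$, and every restart adds a point to $B$. Thus $\mathcal A_{\rm P}$ runs in polynomial time on all inputs. To control the size of its output we assume

$$\rho_{r+1}\ge\psi,\qquad\mathrm{Cut}(A_0)\le c,\qquad|B_0|\le rc/\psi.\tag{10}$$

Each restart exposes a set of low expansion, and the bound on $\rho_{r+1}$ limits the total mass of these sets.

**Lemma 3** (Size of the Output)**.** *Under (10), the algorithm does not abort, and its output satisfies $|A\setminus A_0|\le10^4rc/\psi$.*

*Proof.* We show that whenever the loop condition is tested,

$$|B|\le9249\,rc/\psi,\qquad\nu(P\setminus B)\le c,\qquad\mathrm{Cut}(W)\le c+16\nu(P).\tag{11}$$

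These hold initially. They imply $\nu(B)=\gamma|B|\le c\le b/16$, then $\nu(P)\le2c$, and then $\mathrm{Cut}(W)\le33c=b$. Lemma 2 therefore provides the set $Y$. Step 2 preserves the third inequality in (11), because $\Delta(Y)<16\nu(Y)$. So (11) persists if no restart occurs. After a restart, only the bound on $|B|$ needs proof.

Let $P_1,\dots,P_J$ be the sets that have caused restarts so far. Let $m_j>0$ be the mass that $P_j$ added to $B$. With $B$ and $\nu$ as they were just before the $j$th restart,

$$c<\nu(P_j\setminus B)=\theta m_j\le c+b=34c,$$

so $m_j\le4624c/\psi$. Since $P_j=(A_0\cup P_j)\setminus A_0$,

$$\mathrm{Cut}(P_j)\le\mathrm{Cut}(A_0)+\mathrm{Cut}(A_0\cup P_j)\le2c+16(c+\theta m_j)\le34\theta m_j=\frac\psi4m_j.$$

The sets $D_j=P_j\setminus(P_1\cup\dots\cup P_{j-1})$ are disjoint, and $|D_j|\ge m_j$. An edge is cut by at most two of the $D_j$, and if it is cut by one of them then it is cut by some $P_l$. At most $r$ of the $D_j$ have $\phi(D_j)<\psi$, because $\rho_{r+1}\ge\psi$. Therefore

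$$\psi\Big(\sum_jm_j-\frac{4624\,rc}\psi\Big)\le\sum_j\mathrm{Cut}(D_j)\le2\sum_j\mathrm{Cut}(P_j)\le\frac\psi2\sum_jm_j.$$

Hence $\sum_jm_j\le9248\,rc/\psi$. As $|B|=|B_0|+\sum_jm_j$ after the last restart, (11) follows.

At termination, $|P|\le|B|+c/\theta\le10^4rc/\psi$. □

## 3 Exactness of $\mathcal A_{\rm P}$ near a Good Cut

The preceding lemmas combine as follows.

**Theorem 4** (Enclosure)**.** *Assume (10) and let $\gamma=\psi/(10^4r)$. Then $\mathcal A_{\rm P}$ returns a set $A$ with $|A\setminus A_0|\le10^4rc/\psi$. This set contains every $\gamma$-solid set $S$ such that*

$$\mathrm{Cut}(Y)\ge\psi|Y\setminus B_0|\quad\text{for all }Y\subseteq S\setminus A_0.\tag{12}$$

*Proof.* The size bound is Lemma 3. Consider the final $W$, $B$ and $\nu$. We have $W\subseteq A_0^c$, $B\supseteq B_0$ and $\gamma\le\theta$. For $Y\subseteq S\cap W$, condition (12) gives $\mathrm{Cut}(Y)\ge\psi|Y\setminus B|=136\,\nu(Y\setminus B)$. If $S\cap W$ were nonempty, Lemma 1 would show that $\mathrm{LP}(W,B)$ is feasible. The loop has ended, so $S\subseteq W^c=A$. □

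Our first application needs no eigenvectors. It takes any cut of low energy, such as one produced by the algorithms of [5, 8], and turns it into a global minimizer.

**Theorem 5** (From a Good Cut to an Optimal Cut)**.** *Suppose that (1) has a $\delta$-unbalanced minimizer. Given any cut $S_0$ with $\rho_3\ge C_0\,\mathcal C(S_0)/\delta$, a minimizer of (1) can be computed in polynomial time.*

*Proof.* Write $\rho=\rho_3$ and $e=\mathcal C(S_0)\geq h$, and take $C_0\ge4\cdot10^6$. Let $S$ be the unbalanced minimizer, and assume $|S_0|\le n/2$. We first claim that if $0<|T|\le n/2$ and $\phi(T)\le\rho/4$, then

$$\mathrm{Cut}(Y)\ge\frac\rho2|Y|\quad\text{whenever }|Y|\le|T|/2.\tag{13}$$

If $Y$ violated this, then $T\setminus Y$ and $T^c\setminus Y$ would each have mass at least $|T|/2$ and cut less than $\rho|T|/2$. Together with $Y$, they would be three disjoint sets with $\phi<\rho$, which is impossible.

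Applying (13) with $T=S$ and with $T=S_0$ shows that $|S|/2<|S_0|<2|S|$. Thus $\mathrm{Cut}(S_0)\le2e|S|$, and each of the four cells determined by $S$ and $S_0$ has cut at most $3e|S|$. Call a cell large if its mass exceeds $\sigma=3e|S|/\rho$. Large cells have $\phi<\rho$, so there are at most two. Each of $S,S^c,S_0,S_0^c$ has mass greater than $2\sigma$ and hence contains a large cell. The two large cells are therefore opposite, and $|A_0\triangle S|\le2\sigma\le|S|/2$ for one choice of $A_0\in\{S_0,S_0^c\}$.

Run $\mathcal A_{\rm P}$ with this $A_0$, with $B_0=\emptyset$, $r=2$ and $c=\mathrm{Cut}(S_0)$, and with a power of two $\psi\in(\rho/4,\rho/2]$. Then (10) holds, (12) follows from (13), and $\gamma\ge h$. Theorem 4 gives $S\subseteq A$ and

$$|A\setminus S|\le2\sigma+2\cdot10^4c/\psi\le(6+16\cdot10^4)\,e|S|/\rho\le\delta|S|.$$

So $|A|<n/2$, and minimizing $\phi$ over the subsets of $A$ solves (1). There are polynomially many candidates for $(A_0,\psi)$. We try all of them and keep the best cut. □

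For unit masses, we may take $S_0$ from the $O(\sqrt{\log n})$-approximation of [3]. Then a purely combinatorial gap $\rho_3/h$ of order $\sqrt{\log n}/\delta$ suffices for exactness.

## 4 Global Exactness under a Spectral Gap

We now use the spectrum to produce $A_0$ and $B_0$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$, and let $\Pi$ be the orthogonal projection onto their span. For $0<\Lambda\le\lambda_{r+1}$ and every $Y\subseteq V$,

$$\mathrm{Cut}(Y)\ge\Lambda\|\mathbf 1_Y-\Pi\mathbf 1_Y\|^2.\tag{14}$$

We treat the eigenvectors as exact, and then $C_0=4\cdot10^6$ suffices. They enter only through (14). Every nontrivial cut is at least the smallest positive weight, so an eigenbasis computed to polynomially many bits satisfies (14) with $\Lambda/2$ in place of $\Lambda$. This only doubles $C_0$.

The construction of $A_0$ below is subspace enumeration [2, 10] followed by flow improvement [1], a combination described in [7]. The construction of $B_0$ uses the spreading property of spectral embeddings, as in [12].

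**Proposition 1** (Spectral Enclosure)**.** *Let $c_0,s>0$ and $0<\Lambda\le\lambda_{r+1}$, and put $\gamma=\Lambda/(4\cdot10^4r)$. In time $(1+2\sqrt{rs\Lambda/c_0})^r\,\mathrm{poly}$ one can compute a list of pairs $(A,A')$ with the following property. For every $S$ with $\mathrm{Cut}(S)\le c_0$ and $|S|\le s$, some listed pair satisfies all of:*

1. *$|A\setminus S|$ and $|A'\setminus S^c|$ are at most $10^6rc_0/\Lambda$.*
2. *If $S$ is $\gamma$-solid, then $S\subseteq A$.*
3. *If $S^c$ is $\gamma$-solid, then $S^c\subseteq A'$.*

*Proof.* Put $\sigma=24c_0/\Lambda$. Enumerate the functions $g=\sum_{l\le r}g_lu_l$ whose coefficients are integer multiples of $\sqrt{c_0/(r\Lambda)}$ and at most $\sqrt s$ in absolute value. For each $g$, let $G=\{g>1/2\}$, and use a minimum cut to compute

$$A_0\in\arg\min_T\Big\{\mathrm{Cut}(T)+\frac\Lambda8|T\triangle G|\Big\}.$$

Given $S$, round the coefficients of $\Pi\mathbf 1_S$ toward zero. This gives an enumerated $g$ with $\|\Pi\mathbf 1_S-g\|^2\le c_0/\Lambda$. By (14), $\|\mathbf 1_S-g\|^2\le2c_0/\Lambda$, so $|G\triangle S|\le8c_0/\Lambda$. The objective above is then at most $2c_0$ at $T=S$. Hence $|A_0\triangle G|\le16c_0/\Lambda$ and

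$$\mathrm{Cut}(A_0)\le2c_0,\qquad|A_0\triangle S|\le\sigma.\tag{15}$$

Next let $\kappa_i=\sum_{l\le r}u_l(i)^2$ and $B_0=\{i:\kappa_i>1/(4\sigma)\}$. Since $\sum_i\mu_i\kappa_i=r$, we have $|B_0|\le4r\sigma$. If $|Y|\le\sigma$ and $i\notin B_0$, the Cauchy–Schwarz inequality gives $(\Pi\mathbf 1_Y)(i)^2\le\kappa_i|Y|\le1/4$. By (14),

$$\mathrm{Cut}(Y)\ge\frac\Lambda4|Y\setminus B_0|\quad\text{whenever }|Y|\le\sigma.\tag{16}$$

Run $\mathcal A_{\rm P}$ with $\psi=\Lambda/4$ and $c=24c_0$, once from $A_0$ and once from $A_0^c$. List the two outputs as $(A,A')$, unless a run aborts.

For the $g$ chosen above, (10) holds in both runs, since $\rho_{r+1}\ge\Lambda/2$ and $4r\sigma=rc/\psi$. By (15) and (16), condition (12) holds for $S$ in the first run and for $S^c$ in the second. Theorem 4 gives the two inclusions. It also bounds both excess masses by $\sigma+96\cdot10^4rc_0/\Lambda\le10^6rc_0/\Lambda$. □

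To prove the main theorems, let $c_0$ and $s$ range over the polynomially many powers of two that are within a factor four of the possible ranges of cut values and masses. For each choice put

$$\Lambda=\frac{4\cdot10^6\,rc_0}{\delta s},$$

and apply Proposition 1 if $\Lambda\le\lambda_{r+1}$. Let $\mathcal L$ be the union of the lists. It is computed in time $(1+4000r/\sqrt\delta)^r\,\mathrm{poly}$.

Suppose $\lambda_{r+1}\ge C_0r\phi(S)/\delta$. Choose $c_0\in[\mathrm{Cut}(S),2\,\mathrm{Cut}(S))$ and $s\in[2|S|,4|S|)$. Then $\phi(S)/4<c_0/s<\phi(S)$, and so

$$\Lambda\le\lambda_{r+1},\qquad\gamma\ge25\phi(S)/\delta,\qquad10^6rc_0/\Lambda\le\delta|S|.\tag{17}$$

*Proof of Theorem 1.* For each pair in $\mathcal L$ with $0<|A|\le(1+\delta)k$, minimize $\phi$ over the nonempty subsets of $A$. Return the best set found.

Let $S$ attain $h_k$. It minimizes $\phi$ among its subsets, so it is $\gamma$-solid for the parameters in (17). By Proposition 1, some listed $A$ contains $S$ and has $|A|\le(1+\delta)|S|$. The returned set therefore has $\phi\le\phi(S)=h_k$. □

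*Proof of Theorem 2.* For each pair in $\mathcal L$ with $V\setminus A'\subseteq A$, list a set $R$ of minimum cut subject to $V\setminus A'\subseteq R\subseteq A$.

Given $S$, take the parameters in (17), and let $S'$ minimize $\mathrm{Cut}(T)+\gamma|T\triangle S|$ over all $T$. By the triangle inequality, $\mathrm{Cut}(S')\le\mathrm{Cut}(T)+\gamma|T\triangle S'|$ for every $T$. Thus $S'$ and its complement are both $\gamma$-solid. Comparison with $T=S$ gives

$$\mathrm{Cut}(S')\le\mathrm{Cut}(S),\qquad|S'\triangle S|\le\mathrm{Cut}(S)/\gamma\le\delta|S|/25.$$

In particular $|S'|\le s$. Proposition 1 supplies a pair with $V\setminus A'\subseteq S'\subseteq A$ and both excess masses at most $\delta|S|$. The corresponding $R$ has $\mathrm{Cut}(R)\le\mathrm{Cut}(S')$ and $|R\triangle S'|\le2\delta|S|$. □

## 5 Energy Landscape under a Gap

Call a nontrivial set $S$ a *local minimum* if $\mathcal C(S)\le\mathcal C(T)$ for every nontrivial $T$ with $T\subseteq S$ or $T\supseteq S$. For unit masses, these sets correspond to the two-valued local minima of $E$ [5, Theorem 4]. The list $\mathcal L$ captures all such minima that are unbalanced and lie below the gap.

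**Corollary 2** (Local Minima below the Gap)**.** *Let $S$ be a $\delta$-unbalanced local minimum with $\lambda_{r+1}\ge C_0r\,\mathcal C(S)/\delta$. Then for some pair in $\mathcal L$ with $|A|<n/2$, the set $S$ minimizes $\phi$ over the nonempty subsets of $A$.*

*Proof.* The set $S$ is $\phi(S)$-solid. By (17) and Proposition 1, it lies in a listed $A$ with $|A|<n/2$. For $T\subseteq A$, local minimality and (7) give

$$\mathrm{Cut}(T)\ge\mathrm{Cut}(S\cap T)+\mathrm{Cut}(S\cup T)-\mathrm{Cut}(S)\ge\phi(S)|T|.\qquad\square$$

With two clusters, a gap of the order $h/\delta$ used in Corollary 1 also removes all suboptimal unbalanced local minima.

**Proposition 2** (Suboptimal Minima Require a Third Cluster)**.** *If some $\delta$-unbalanced local minimum is not global, then $\rho_3\le3h/\delta$, and hence $\lambda_3\le6h/\delta$.*

*Proof.* Let $S$ be such a minimum, with energy $e>h$, and let $T$ be a global minimizer with $|T|\le n/2$. If $|S\cup T|\le n/2$, the inequality in the last proof gives $h\ge e$. So $|S\cup T|>n/2$.

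The sets $Y_1=T\setminus S$ and $Y_2=(S\cup T)^c$ therefore partition $S^c$, and each has mass between $\delta n/2$ and $n/2$. Local minimality gives $\mathrm{Cut}(Y_j)\ge e|Y_j|$, as well as $\mathrm{Cut}(S\cap T)+\mathrm{Cut}(S\setminus T)\ge e|S|$. Adding the two inequalities in (7), we obtain

$$e|S^c|\le\mathrm{Cut}(Y_1)+\mathrm{Cut}(Y_2)\le e|S|+hn.$$

Since $|S^c|-|S|\ge\delta n$, this shows $e\le h/\delta$. Since $|S|\le|Y_1|+|Y_2|$, it also shows $\mathrm{Cut}(Y_j)\le e|Y_j|+hn$, so $\phi(Y_j)\le3h/\delta$. The disjoint sets $S,Y_1,Y_2$ prove the claim. □

## 6 Hard Instances

Both parts of Theorem 3 use one construction. We attach a hard graph to the end of a chain of layers. A set gains by entering the hard graph only if it also contains most of the corresponding neighborhoods in all the other layers.

Let $H$ be a weighted graph on a set $X_0$ with a positive probability measure $\pi_0$. Fix $\ell\ge0$, $M\ge2$ and $\omega>0$. For $0\le j<\ell$ put $X_{j+1}=X_j\times X_j$ and $\pi_{j+1}=\pi_j\times\pi_j$. The vertex set is the disjoint union of $X_0,\dots,X_\ell$ and two further points $p,o$. A point $x\in X_j$ has mass $\pi_j(x)$, the point $p$ has mass $M$, and the mass of $o$ is specified later. With $\alpha_j=M+\ell-j$, the edges are as follows.

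- The edges of $H$ are included, with weights multiplied by $\omega$.
- For $j<\ell$, each $(x,x')\in X_{j+1}$ is joined to each of its two coordinates with weight $\alpha_j\pi_{j+1}(x,x')/2$. These weights add if $x=x'$.
- Each $x\in X_\ell$ is joined to $p$ with weight $\alpha_\ell\pi_\ell(x)$.
- Each $x\in X_0$ is joined to $o$ with weight $\alpha_0\pi_0(x)$.

For fixed $\ell$ this graph has polynomial size, and $\phi(\{p\})=1$.

**Lemma 4** (Gap of the Layered Graph)**.** *The graph satisfies $\lambda_{\ell+3}\ge M/2$.*

*Proof.* Consider functions $u$ that vanish at $p$ and $o$ and have mean zero on each of $X_0,\dots,X_{\ell-1}$. They form a subspace of codimension $\ell+2$. For any real $v$,

$$\tfrac12(u(x)-v)^2+\tfrac12(u(x')-v)^2\ge\tfrac14(u(x)-u(x'))^2.$$

So the edges between $X_j$ and $X_{j+1}$ contribute at least $\frac12\alpha_j\sum_{x\in X_j}\pi_j(x)u(x)^2$ to the quadratic form. The edges at $p$ contribute $M\sum_{x\in X_\ell}\pi_\ell(x)u(x)^2$. The form is thus at least $\frac M2\|u\|^2$ on the subspace, and the min-max principle applies. □

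*Proof of Theorem 3, part 1.* Take $\ell=0$, uniform $\pi_0$ and an integer $M\ge\max(2,2\Gamma)$. Give $o$ mass $M$. Then $h\le1$ and $\lambda_3\ge\Gamma$.

A cut that does not separate $p$ from $o$ has energy at least $2M$. Every other cut has a side $\{p\}\cup Z$ with $Z\subseteq X_0$, and its energy is

$$\frac{M+\omega\,\mathrm{Cut}_H(Z)}{M+\min(\pi_0(Z),1-\pi_0(Z))}.$$

Hence $h<1$ exactly when the Cheeger constant of $(H,\pi_0)$ is less than $1/\omega$. Binary search on $\omega$ determines that constant, which is NP-hard to compute [14]. □

This part also holds for unit masses. Rescale so that the points of $X_0$ have mass one. Then replace each of $p$ and $o$ by a sufficiently heavy clique of unit points, and share its edges equally among them. The new eigenvalues, and the energies of all cuts that split a clique, are then as large as we wish.

For part 2 we use a theorem of Raghavendra, Steurer and Tulsiani [17, Theorem 3.5]. Let $H$ have total degree one, and let $\pi_0$ be its degree measure. Under the Small-Set Expansion Hypothesis, for every $\beta=1/q$ with integer $q\ge2$ there is $\eta>0$ such that it is NP-hard to distinguish the following cases.

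- **Yes:** some $Z$ has $\pi_0(Z)=\beta$ and $\mathrm{Cut}_H(Z)\le\eta\beta$.
- **No:** every $Z$ with $\beta/2\le\pi_0(Z)\le1/2$ has $\mathrm{Cut}_H(Z)>4\eta\,\pi_0(Z)$.

Indeed, their theorem gives expansion at most $\varepsilon+o(\varepsilon)$ in the first case. In the second it gives expansion at least $\Omega(\sqrt\varepsilon)-\xi/\pi_0(Z)$ for $\pi_0(Z)\le1/2$, with $\xi>0$ arbitrarily small. We take $\eta=2\varepsilon$ with $\varepsilon$ small.

*Proof of Theorem 3, part 2.* Set

$$\ell=r-2,\qquad M=\frac{\ell+1}{10\delta},\qquad\beta=2^{-\ell-5},\qquad\omega=\frac1{4\eta},\qquad k=M+\frac1{16},$$

and give $o$ mass $2M$. Then $M\ge2$ and $h_k\le1$. By Lemma 4, in both cases

$$\lambda_{r+1}\ge\frac{r-1}{20\delta}\ge\frac{rh_k}{40\delta}.$$

A set $S$ with $|S|\le(1+\delta)k$ cannot contain $o$. For such a set let $Z_j=S\cap X_j$ and $z_j=\pi_j(Z_j)$. Regard $\{p\}$ as layer $\ell+1$, with $z_{\ell+1}=1$ if $p\in S$ and $z_{\ell+1}=0$ otherwise.

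The edge weights between layers $j$ and $j+1$ are $\alpha_j$ times a coupling of the probability measures on those layers. Let $\epsilon_j$ be the probability, under this coupling, that the endpoint in layer $j$ lies in $S$ and the other does not. Then $\epsilon_j\ge z_j-z_{j+1}$, and these edges contribute $\alpha_j(2\epsilon_j+z_{j+1}-z_j)$ to the cut. Adding the contribution $\alpha_0z_0$ of the edges at $o$ and summing by parts gives

$$\mathrm{Cut}(S)-|S|=\omega\,\mathrm{Cut}_H(Z_0)+2\sum_{j=0}^\ell\alpha_j\epsilon_j-z_0.\tag{18}$$

In the Yes case, take $Z_0=Z$, let $Z_{j+1}$ consist of the pairs with a coordinate in $Z_j$, and include $p$. All $\epsilon_j$ vanish. Also $z_j\le2^j\beta$, so $|S|\le k$. By (18),

$$h_k\le1-\frac{3\beta}{4k}.$$

In the No case, suppose that a nonempty $S$ has $|S|\le(1+\delta)k$ and $\phi(S)\le1-3\beta/(4k)$. Then (18) gives

$$\omega\,\mathrm{Cut}_H(Z_0)+2M\sum_j\epsilon_j+\frac{3\beta|S|}{4k}\le z_0.\tag{19}$$

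Thus $z_0>0$ and $\sum_j\epsilon_j\le z_0/4$, so $z_j\ge3z_0/4$ for all $j\le\ell+1$. In particular $p\in S$, and $|S|\ge M\ge2k/3$. Now (19) shows that $z_0\ge\beta/2$ and $\mathrm{Cut}_H(Z_0)\le4\eta z_0$. The No condition forces $z_0>1/2$. Therefore

$$|S|>M+\frac{3(\ell+1)}8>M+\frac{\ell+1}{10}+\frac18\ge(1+\delta)k,$$

a contradiction. So if $R$ satisfies the conclusion of Theorem 1, then $\phi(R)\le1-3\beta/(4k)$ holds exactly in the Yes case. □

## A Solving $\mathrm{LP}(W,B)$

Put $q_i=d_if_i$ for $i\in W\cap B$ and $q_i=(d_i-40\nu_i)f_i$ for $i\in W\setminus B$. Give each pair $\{i,j\}\subseteq W$ the load $2w_{ij}y_{ij}$. Constraint (6) says that the pairs inside any $K$ have total load at most $\sum_{i\in K}q_i$. The following standard form of Hall's theorem replaces it by polynomially many linear constraints.

**Lemma 5.** *Constraint (6) holds if and only if there are numbers $z_{ij}\ge0$, indexed by ordered pairs of distinct points of $W$, with $z_{ij}+z_{ji}=2w_{ij}y_{ij}$ and $\sum_jz_{ij}\le q_i$.*

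*Proof.* Given such numbers, summing over $i\in K$ gives (6).

Conversely, assume (6). Singletons give $q_i\ge0$. Form a network with an arc from a source to each pair, of capacity equal to its load. Add arcs of infinite capacity from each pair to its two points, and an arc of capacity $q_i$ from each point $i$ to a sink. A finite cut with the points $K$ on its source side has capacity at least $\sum_{i\in K}q_i$ plus the load of the pairs not contained in $K$. By (6) this is at least the total load. A maximum flow therefore saturates all source arcs, and we take $z_{ij}$ to be the flow from $\{i,j\}$ to $i$. □

## References

[1] R. Andersen and K. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[2] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

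[4] M. Boedihardjo, S. Deng, and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.

[5] X. Bresson, T. Laurent, D. Uminsky, and J. H. von Brecht. Convergence and energy landscape for Cheeger cut clustering. In *NIPS*, 2012.

[6] V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746.

[7] V. Guruswami and A. K. Sinop. Approximating non-uniform sparsest cut via generalized spectra. arXiv:1112.4109.

[8] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *NIPS*, 2010.

[9] K. Kawarabayashi and M. Thorup. Deterministic edge connectivity in near-linear time. *Journal of the ACM*, 66(1), 2019.

[10] A. Kolla. Spectral algorithms for unique games. In *CCC*, 2010.

[11] K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. In *IPCO*, 2004.

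[12] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

[13] S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. arXiv:1806.11429.

[14] B. Mohar. Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B*, 47:274–291, 1989.

[15] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing*, 46(2), 2017.

[16] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[17] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. arXiv:1011.2586.

[18] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *SODA*, 2019.

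[19] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

[20] H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

[21] A. Szlam and X. Bresson. Total variation and Cheeger cuts. In *ICML*, 2010.
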